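# Cones instead of a line: When do the hidden units of a network on Gaussian data align?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single unit trained on Gaussian data points along the least squares direction, so the loss only determines its length. Kohler et al. (2019) build their analysis of Batch Normalization on this fact, and state that it extends to all units of a tanh network. We determine when it does extend. Among sigmoidal activations, the error function is the only one whose critical points always ignore the uninformative input directions. For tanh the statement fails at the global optimum. With the logistic loss and frozen output weights, the units of a large optimal network lie on finitely many cones around the least squares direction, and their lengths diverge. Every global minimizer has rank of order $\min(m,d)$, where $m$ is the width and $d$ the dimension. A wide network restricted to $k$ noise directions loses $(\gamma+o(1))/k$, with an explicit constant $\gamma$. Under an explicit condition on the signal strength, we also prove that gradient flow from a random start finds the cone and never leaves it, with or without Batch Normalization.

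## 1 INTRODUCTION

Batch Normalization (BN; Ioffe and Szegedy, 2015) and Weight Normalization (WN; Salimans and Kingma, 2016) treat the length and the direction of each weight vector as separate parameters. Kohler et al. (2019) showed why this can help. When a halfspace is learned from Gaussian data, the optimal direction solves a least squares problem whatever the loss, and it can be found at an exponential rate. Their Lemma 2 asserts the same for a hidden layer: at every critical point of a tanh network, all units lie on the least squares line.

Yet a layer has an option that a single unit lacks. If different units admit different noise coordinates, the fluctuations average out, and what remains is a network with a *smoothed activation function*. Whether this is useful depends on whether a change of length could have produced the same smoothing.

### 1.1 Related work

**Alignment of one unit.** The single-unit result goes back to Brillinger (1982) and Li and Duan (1989), and Erdogdu et al. (2016) used it for optimization. Şimşek et al. (2023) prove that a one-unit student lies in the span of an orthogonal teacher at every nontrivial critical point.

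**Alignment of a layer.** By Stein's lemma, the noise components of a critical point lie in the kernel of an $m\times m$ matrix. The proof of Lemma 2 of Kohler et al. applies the pseudo-inverse of this matrix, which discards the kernel. Mousavi-Hosseini et al. (2022) remove the kernel by sufficiently strong weight decay and prove that SGD approaches the informative subspace. They also observe that without weight decay the matrix can be singular, so that training may stop outside this subspace. That observation does not say whether such points are failures of optimization or better solutions. For unregularized ReLU networks, Hajjar and Chizat (2022) give numerical evidence of alignment. Zimmermann et al. (2026) prove it for local minima of the squared loss with nonnegative output weights.

**Useful noise and wide limits.** Independent noise can improve an array of threshold units, an effect known as dithering or suprathreshold stochastic resonance (Stocks, 2000). In our setting no noise is injected, and the network decides how much to draw from its input. Smoothed activations also appear in dimension-free descriptions of wide networks (Abbe et al., 2022; Berthier et al., 2023), which build on Mei et al. (2018). We use this kind of reduction to study training.

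### 1.2 Contribution and organization

We address the following question:

> *For which activations is it optimal for a hidden layer to ignore pure noise, and what does the optimum look like for the others?*

Section 3 answers the first part for sigmoids: the error function has this property, at all critical points and without regularization, and no other sigmoid does. Section 4 answers the second part for tanh, the activation of Kohler et al. It gives the limiting geometry, a sharp law for the loss as a function of rank, and a convergence result.

The two activations are often treated as interchangeable in theoretical work, yet their optimal weight matrices have rank one and rank of order $\min(m,d)$ respectively. We know of no earlier proof that a problem with one informative direction forces all population minimizers to have growing rank.

Our results disprove Lemma 2 of Kohler et al., already for $m=d=2$. They do not contradict the convergence rates of that paper. They do show that the aligned networks sought by its unit-by-unit algorithm miss the optimal loss of large networks by a constant. All proofs are in the appendix.

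## 2 BACKGROUND

### 2.1 Assumptions on the data

Let $x\in\mathbb R^d$ be an input, $y\in\{\pm1\}$ its label, and $z=yx$. Kohler et al. use the opposite sign. Unless stated otherwise, $d\ge2$.

**Assumption 1** [Normality]. $z\sim\mathcal N(u,\Sigma)$ with $u\ne0$ and $\Sigma\succ0$.

The standard example is a symmetric mixture of two Gaussians. With $S=\mathbf E[xx^\top]=\Sigma+uu^\top$, the least squares direction $S^{-1}u$ is parallel to $\Sigma^{-1}u$. After a linear change of coordinates,
$$z=(s,\xi),\qquad s\sim\mathcal N(r,1),\qquad \xi\sim\mathcal N(0,I_{d-1}),\qquad r=\|u\|_{\Sigma^{-1}},$$
where $s$ and $\xi$ are independent and the least squares line is the first axis. Lengths and angles always refer to these coordinates.

We write $p$ for the density of $s$, $\Phi$ for the standard normal distribution function, and
$$\psi(t)=2\Phi(t)-1=\operatorname{erf}(t/\sqrt2),\qquad \sigma(t)=1/(1+e^{-t}).$$

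### 2.2 The network and its parametrization

Following Kohler et al., we freeze the output weights $\theta_i$, omit biases, and minimize
$$f(W)=\mathbf E\,\ell(F_W(z)),\qquad F_W(z)=\sum_{i=1}^m\theta_i\,\varphi(w_i^\top z).\tag{1}$$

**Assumption 2** [Activation and loss]. The activation $\varphi$ is a *sigmoid*: it is smooth and odd, $\varphi'>0$, $\varphi'$ and $\varphi''$ are bounded, $\varphi(\infty)=1$, and $\int_0^\infty(1-\varphi)<\infty$. The loss is *admissible*: it is smooth and $\ell'<0<\ell''$.

Split $w_i=(a_i,b_i)$ into its signal and noise parts. We call $W$ *aligned* if all $b_i=0$, and *noise-free* if $F_W$ does not depend on $\xi$. The *noise rank* of $W$ is $\dim\operatorname{span}\{b_i\}$.

BN writes $w_i=g_iv_i/\|v_i\|_S$, and WN does the same with $S$ replaced by $I$. Both maps are onto, so statements about global minimizers apply to all three parametrizations. Although no regularizer is present, such minimizers exist.

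**Lemma 1.** *Under Assumptions 1 and 2, $f$ attains its infimum for all $m,d\ge1$ and all $\theta$.*

## 3 THE ERROR FUNCTION

We begin with the case in which the single-unit picture survives.

**Theorem 1** [Characterization]. *Fix $d\ge2$, $r>0$ and a sigmoid $\varphi$. The following are equivalent.*

1. *$\varphi(t)=\psi(ct)$ for some $c>0$.*
2. *For every admissible loss, every width and all output weights, every critical point of $f$ is noise-free.*
3. *For $m=2$, $\theta=(\frac12,\frac12)$ and every admissible loss, some global minimizer is aligned.*

*If these hold and no sum $\sum_{i\in\mathcal I}\pm\theta_i$ with $\mathcal I\neq\emptyset$ vanishes, then every critical point is aligned.*

The positive part follows from an identity that holds for $\varphi=\psi$ at every $W$:
$$\mathbf E\big[\ell''(F_W)\,\|\nabla_\xi F_W\|^2\big]=\sum_{i=1}^m\Big(b_i^\top\nabla_{b_i}f+\|b_i\|^2\;w_i^\top\nabla_{w_i}f\Big).\tag{2}$$
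In normalized coordinates, $w_i^\top\nabla_{w_i}f=g_i\,\partial_{g_i}f$ is the derivative in the length. For the error function, smoothing is the same as shortening the weight vector. Once the lengths are stationary, noise contributes only variance.

## 4 TANH NETWORKS

From now on we fix $A>0$ and take
$$\varphi=\tanh,\qquad \ell(t)=\log(1+e^{-t}),\qquad\theta_i=A/m .$$
Output weights $\pm A/m$ reduce to this case by flipping the sign of some $w_i$. The constants $c,C>0$ depend only on $r$ and $A$, and may change from line to line.

### 4.1 Global characterization of the objective

We use a result of Andrews and Mallows (1974); see also Stefanski (1991). Let $K$ have the Kolmogorov distribution, which has a density, support $[0,\infty)$ and a finite mean. If $Z$ is an independent standard normal variable, then $2KZ$ is standard logistic. Equivalently, $\tanh t=\mathbf E\,\psi(t/K)$. Hence
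$$\mathbf E_\xi\tanh(as+b^\top\xi)=\mathbf E_K\,\psi(\kappa s),\qquad \kappa=\frac{a}{\sqrt{K^2+\|b\|^2}}.\tag{3}$$
On average, a tanh unit is thus an error function with a random slope. This suggests optimizing over all laws $\mu$ of the slope on $[-\infty,\infty]$:
$$f_*=\min_\mu\mathcal L(\mu),\qquad \mathcal L(\mu)=\mathbf E\,\ell(G_\mu(s)),\qquad G_\mu(s)=A\int\psi(\kappa s)\,d\mu(\kappa).\tag{4}$$

**Lemma 2.** *Problem (4) has a unique minimizer $\mu_*$, and its support is a finite subset of $\mathbb R\setminus\{0\}$.*

The optimal law is discrete, whereas a nonzero slope in (3) has a density. A unit can suppress this unwanted randomness by letting $\|b\|$ dominate $K$. Its slope then tends to $a/\|b\|$, the cotangent of its angle to the least squares direction. The direction thereby takes over the role of the length.

**Theorem 2** [Cones]. *The infimum of $f(W)$ over all $m$, $d$ and $W$ is $f_*$. Let $W_n$ be networks of any sizes with $f(W_n)\to f_*$, and pick a unit of $W_n$ uniformly at random. Then:*

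1. *Its length tends to infinity in probability.*
2. *Its angle to the least squares direction converges in law to $\operatorname{arccot}\kappa\in(0,\pi)$, where $\kappa\sim\mu_*$.*

*If moreover*
$$\sigma(A)\le\Phi(r),\tag{5}$$
*then there is a single cone: $\mu_*=\delta_{\kappa_*}$, where $\kappa_*>0$ is the unique minimizer of $j(\kappa)=\mathbf E\,\ell(A\psi(\kappa s))$.*

So, for all $r$ and $A$, only a vanishing fraction of the units is close to the least squares line. Condition (5) compares the largest probability that the network can output with the Bayes accuracy $\Phi(r)$. For $A=1$ it holds once that accuracy is at least $73.2\%$. Under this condition, alignment fails at every size.

**Proposition 1.** *If (5) holds and $m,d\ge2$, then no global minimizer of $f$ is aligned.*

By Lemma 1 these minimizers exist, so they are finite critical points off the least squares line. The choice $m=d=2$, $A=r=1$ is an explicit counterexample to Lemma 2 of Kohler et al.

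### 4.2 The rank of optimal networks

The noise averages out only if the units spread over many directions. To quantify this, put $G_*=G_{\mu_*}$ and
$$\gamma=\tfrac14\,\mathbf E\big[\ell''(G_*(s))\,(sG_*'(s))^2\big]>0 .$$

**Theorem 3** [Loss versus rank]. *For all $r,A>0$ the following hold.*

1. *Every network of noise rank $k$ satisfies $f(W)-f_*\ge c/(k+1)$. If $f(W_n)\to f_*$, the noise ranks $k_n$ satisfy*
$$\liminf_n\,k_n\,(f(W_n)-f_*)\ge\gamma .$$
2. *For every $m$ and $1\le k\le d-1$, some network of noise rank at most $k$ satisfies*
$$\sqrt{f(W)-f_*}\le\sqrt{\gamma/k}+C\big(1/k+1/\sqrt m\big).$$
3. *Every global minimizer has rank at least $c\min(m,d)$. If $d\to\infty$ and $m/d\to\infty$, its rank is $(1-o(1))d$ and*
$$\min f=f_*+\frac{\gamma+o(1)}{d}.$$

In particular, appending pure noise coordinates to the input lowers the best attainable loss.

The large rank is not caused by tiny singular values. For global minimizers with $m,d\to\infty$, any noise subspace of dimension $o(\min(m,d))$ carries a vanishing share of $\|b_i\|^2$, on average over the units (Appendix B.4).

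### 4.3 Convergence result

We now show that training finds these solutions. Let $\Sigma=I$, and consider the gradient flow $\dot\vartheta_i=-m\nabla_{\vartheta_i}f$ on all units jointly. Here $\vartheta_i=w_i$ for the unnormalized flow (GD), and $\vartheta_i=(v_i,g_i)$ for BN and WN. The $v_i(0)$ are independent and uniform on the unit sphere, $g_i(0)=1$, and $w_i(0)=v_i(0)$ for GD.

**Theorem 4** [Training]. *Assume (5). For each of the three flows:*

1. *For every $\varepsilon>0$ there are $T$ and $N$ such that, whenever $m,d\ge N$, with probability at least $1-\varepsilon$,*
$$f(W(t))\le f_*+\varepsilon\quad\text{for all }t\ge T.$$
2. *For all $m$, $d$ and $t$,*
$$f(W(t))-\min f\ \ge\ \frac{c}{(1+t)^2}-\frac{C}{\min(m,d)} .$$

By Theorems 2 and 3, for small $\varepsilon$ most units are near the cone at every time after $T$, and the noise rank never drops below $c/\varepsilon-1$. The second part rules out an exponential rate that is uniform in the size of the network. It concerns these flows only, and not methods that run a line search on the lengths.

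## 5 CONCLUSION

The alignment property of a single unit extends to a sigmoidal layer exactly when the activation is the error function. A tanh layer does better by using its angles to set its slopes, and this requires a rank that grows with its size.

The tanh results concern the population logistic loss, not the classification error, which an aligned network already minimizes. They also use two features of the model of Kohler et al. The first is the bounded output scale. Theorem 2 and the first part of Theorem 3 remain valid, with the same proofs, if $\theta$ is trained subject to $\|\theta\|_1=A$ and units are drawn with probability $|\theta_i|/A$. The second is the absence of biases, since a wide aligned network with Gaussian biases can reproduce the average (3). The shift parameter of BN therefore matters for the geometry of the optimum. We leave open whether gradient flow reaches $f_*$ when several cones are needed.

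# Appendix

## A GENERAL SIGMOIDS

### A.1 Existence of minimizers (Lemma 1)

We show that a discontinuous limit of networks can always be improved. Dereich et al. (2024) use this strategy for ReLU networks.

Take a minimizing sequence along which each $w_i$ either converges, or diverges with a convergent direction. The outputs converge boundedly and almost everywhere to
$$F_\infty=H_0+\sum_j\Theta_j\operatorname{sign}(v_j^\top z).$$
Here $H_0$ comes from the convergent units, and the unit vectors $v_j$ are pairwise non-parallel. The coefficient $\Theta_j=\sum\pm\theta_i$ collects the units with limiting direction $\pm v_j$. We have $\mathbf E\,\ell(F_\infty)=\inf f$. If all $\Theta_j$ vanish, setting the divergent units to zero gives a minimizer.

Otherwise write $F_\infty=H+\Theta\operatorname{sign}(v^\top z)$, where $\Theta\neq0$ and $H$ is continuous at almost every point of $v^\perp$. Freezing the units of this group at $\pm gv$ shows that $F^g=H+\Theta\varphi(gv^\top z)$ is also a limit of networks. Hence $\mathbf E\,\ell(F^g)\ge\inf f$.

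Let $\pi$ be the density of $z$, and substitute $z=x+tv/g$ with $x\in v^\perp$. The integrand of $g\,\mathbf E[\ell(F^g)-\ell(F_\infty)]$ is bounded by a constant times $1-|\varphi(t)|$ times the marginal density of $x$. By dominated convergence, this quantity tends to
$$\int_{v^\perp}\!\pi(x)\int_0^\infty\!\big[\ell(H+\Theta\varphi(t))+\ell(H-\Theta\varphi(t))-\ell(H+\Theta)-\ell(H-\Theta)\big]\,dt\,dx,$$
where $H=H(x)$. The bracket is negative by strict convexity, which is a contradiction. ∎

### A.2 Characterization (Theorem 1)

**(1 ⇒ 2).** Rescale the weights so that $c=1$, and put $h_i=w_i^\top z$. Stein's lemma in $\xi$ gives
$$\nabla_{b_i}f=\theta_i\,\mathbf E[\ell''(F_W)\psi'(h_i)\nabla_\xi F_W]+\theta_i\,\mathbf E[\ell'(F_W)\psi''(h_i)]\,b_i .$$
Since $\psi''(h)=-h\psi'(h)$, the last term equals $-(w_i^\top\nabla_{w_i}f)\,b_i$. Take the inner product with $b_i$, sum over $i$, and use $\nabla_\xi F_W=\sum_i\theta_i\psi'(h_i)b_i$. This proves (2). At a critical point, $\ell''>0$ then forces $\nabla_\xi F_W\equiv0$.

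For the last sentence of the theorem, note that the functions $\psi(w^\top z)$ are linearly independent when the vectors $w$ are nonzero and distinct up to sign. Indeed, their derivatives along a generic line through the origin are Gaussians of distinct widths. In the relation $F_W(s,\xi)=F_W(s,0)$, the class $\{\pm w_i\}$ of a unit with $b_i\ne0$ must therefore have total coefficient zero. This coefficient is a signed sum of output weights.

**(2 ⇒ 3).** A global minimizer exists by Lemma 1, and it is noise-free. Setting its $b_i$ to zero does not change its output.

**(3 ⇒ 1).** Suppose that 1 fails. We construct a loss for which the best aligned network has two equal units, and then split them as in Fukumizu and Amari (2000).

*(i) A test function.* We claim that there is $q\in C_c^\infty(0,\infty)$ with
$$\int q\,s\varphi'\,ds=0,\qquad\int q\,s^2\varphi''\,ds>0,\qquad\int q\,\varphi''\,ds<0.\tag{6}$$
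Subject to the first condition, the other two integrals range over a linear subspace of $\mathbb R^2$. If this subspace misses the required open quadrant, separation gives $\lambda_1,\lambda_2\ge0$, not both zero, and $\lambda_0\in\mathbb R$ with
$$(\lambda_1s^2-\lambda_2)\,\varphi''(s)=\lambda_0\,s\,\varphi'(s)\qquad(s>0).$$
If $\lambda_1>0$, divide by $s$ and let $s\to\sqrt{\lambda_2/\lambda_1}$. This gives $\lambda_0=0$, so $\varphi$ is linear, which is impossible. If $\lambda_1=0$, then $\varphi'$ is a multiple of $e^{-\lambda_0s^2/(2\lambda_2)}$, and $\varphi(\infty)=1$ gives statement 1. The claim follows.

*(ii) A loss.* Extend $q$ by zero, and define $\ell_\varepsilon\in C^1[-1,1]$ by $\ell_\varepsilon(0)=0$ and
$$\ell_\varepsilon'(\varphi(s))=-\sigma(-2rs)+\varepsilon\,q(s)/p(s).$$
For small $\varepsilon\ge0$ the right side increases strictly from $-1$ to $0$. So $\ell_\varepsilon$ is decreasing and strictly convex. Since $\sigma(-2rs)p(s)$ is even, every bounded odd $H$ satisfies
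$$\mathbf E[\ell_\varepsilon'(\varphi(s))H(s)]=\varepsilon\int qH.\tag{7}$$

*(iii) The best aligned network.* Let $f_\varepsilon(a_1,a_2)$ be the loss of an aligned network, extended continuously to $[-\infty,\infty]^2$. By convexity and (7),
$$f_\varepsilon(a_1,a_2)-f_\varepsilon(1,1)\ge\frac\varepsilon2\sum_{i=1}^2\int q(s)\,[\varphi(a_is)-\varphi(s)]\,ds .$$
By the first two conditions in (6), the right side is nonnegative on an open neighbourhood $U$ of $(1,1)$ that does not depend on $\varepsilon$.

For $\varepsilon=0$, equality requires $\varphi(a_1s)+\varphi(a_2s)=2\varphi(s)$ for all $s>0$. The limits $s\to\infty$ and $s\to0$ give $a_i\in(0,\infty)$ and $a_1+a_2=2$. Integrating $1-\varphi$ gives $1/a_1+1/a_2=2$. Hence $a_1=a_2=1$.

By compactness, $f_0-f_0(1,1)$ has a positive lower bound outside $U$. So $(1,1)$ minimizes $f_\varepsilon$ for some small $\varepsilon>0$, which we now fix.

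*(iv) A better network.* The output $\frac12[\varphi(s+\beta\xi_1)+\varphi(s-\beta\xi_1)]$ has, by (7) and dominated convergence, the loss
$$f_\varepsilon(1,1)+\frac{\varepsilon\beta^2}{2}\int q\varphi''+o(\beta^2).$$
For small $\beta\neq0$, it beats every aligned network by a fixed margin. Finally, extend $\ell_\varepsilon$ linearly to $\mathbb R$, mollify it, and add a small multiple of the logistic loss. This gives admissible losses that converge to $\ell_\varepsilon$ uniformly on $[-1,1]$. The margin persists, so 3 fails. ∎

## B TANH LANDSCAPE ANALYSIS

### B.1 Preliminaries

For a bounded odd function $G$, define the residual
$$R_G(s)=\big(p(s)+p(-s)\big)\big(\sigma(2rs)-\sigma(G(s))\big),\qquad s>0 .$$
It is bounded and has the sign of $2rs-G(s)$. Since $\ell'(t)=-\sigma(-t)$ and $p(s)=e^{2rs}p(-s)$, every odd $H$ of polynomial growth satisfies
$$-\mathbf E[\ell'(G(s))H(s)]=\int_0^\infty R_G\,H\,ds.\tag{8}$$
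From here on, integrals in $s$ and $t$ run over $(0,\infty)$. We use three standard facts.

**(P.1) Single crossing.** Let $G$ be concave on $[0,\infty)$, and let $h$ and $\Lambda$ be positive functions for which the integrals below exist.

- If $\int R_Gh\le0$ and $\Lambda$ is strictly decreasing, then $\int R_Gh\Lambda<0$.
- If $\int R_Gh=0$ and $\Lambda$ is strictly increasing, then $\int R_Gh\Lambda>0$.

Indeed, in both cases there is $s_0>0$ with $R_G\le0$ before $s_0$ and $R_G>0$ after it. So $R_Gh\,(\Lambda-\Lambda(s_0))$ has a constant sign, which is strict after $s_0$.

**(P.2) Laguerre's rule of signs** (Pólya and Szegő, 1976, Part V, Chapter 1). Consider a nonzero series $\sum_nc_ne^{-\lambda_n\tau}$ with increasing exponents that have no finite accumulation point, or a nonzero transform $\int_0^\infty c(\lambda)e^{-\lambda\tau}d\lambda$ with $c$ continuous. Suppose that it converges absolutely for $\tau>0$. Then its number of zeros in $(0,\infty)$ is at most the number of sign changes of $c$.

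**(P.3) Hermite polynomials.** The orthonormal Hermite polynomials $h_n$ satisfy $\mathbf E[h_n(v^\top\xi)h_{n'}(v'^\top\xi)]=\delta_{nn'}(v^\top v')^n$ for unit vectors $v,v'$.

### B.2 The optimal law of the slope (Lemma 2)

Proving discreteness through an analytic optimality condition is a classical idea (Smith, 1971; Lindsay, 1983). The additional work here is to control infinite slopes, which correspond to aligned units.

*(i) Optimality.* The functional $\mathcal L$ is convex and weakly continuous on a compact set, so a minimizer $\mu$ exists. By strict convexity of $\ell$, all minimizers have the same function $G=G_\mu$. Put
$$R=R_G,\qquad D(\kappa)=\int R(s)\psi(\kappa s)\,ds,\qquad M=\max_{[-\infty,\infty]}D .$$
By (8), the derivative of $\mathcal L$ from $\mu$ towards $\delta_\kappa$ is $A(\int D\,d\mu-D(\kappa))$. Every minimizer is therefore supported on the closed set $\mathcal K=\{D=M\}$.

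*(ii) Discreteness.* The derivative $D'(\kappa)=\int R(s)\,s\,\psi'(\kappa s)\,ds$ is a Laplace transform in $\kappa^2/2$. It is analytic for $\kappa\neq0$. It is not identically zero, because $R(s)>0$ for $s>A/(2r)$.

As $D$ is odd, it follows that $M>0$ and $\mathcal K\cap(-\mathcal K)=\emptyset$. In particular $0\notin\mathcal K$. The finite points of $\mathcal K$ are zeros of $D'$. So $\mathcal K$ can accumulate only at $+\infty$ or $-\infty$, and not at both.

*(iii) Finiteness.* For $s>0$,
$$G'(s)-2r=-2r+A\psi'(0)\sum_{\kappa\in\mathcal K\cap\mathbb R}\mu(\{\kappa\})\,\kappa\,e^{-\kappa^2s^2/2}.$$
By (ii), the coefficients change sign finitely often when ordered by $|\kappa|$. So this function has finitely many zeros by (P.2). By Rolle's theorem the same holds for $G(s)-2rs$, and hence for $R$. A second application of (P.2) shows that $D'$ has finitely many zeros. Thus $\mathcal K$ is finite.

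*(iv) No infinite slope.* Suppose that $\mu$ has an atom at $\epsilon\infty$, where $\epsilon=\pm1$. It then has none at $-\epsilon\infty$, so $\epsilon G(0+)>0$ and $\epsilon R(0+)<0$. As $\kappa\to\infty$,
$$\kappa^2D'(\kappa)=\int R(t/\kappa)\,t\psi'(t)\,dt\ \longrightarrow\ R(0+)\int t\psi'(t)\,dt .$$
So $\epsilon D$ is eventually strictly decreasing. This gives $D(\epsilon\kappa)>D(\epsilon\infty)=M$ for large $\kappa$, a contradiction.

*(v) Uniqueness.* The functions $\psi(\kappa s)$ with $\kappa\in\mathcal K\cap\mathbb R$ are linearly independent, so $G$ determines $\mu$. ∎

### B.3 Cones (Theorem 2 and Proposition 1)

**Lemma 3.** *Let $\chi\in\{\psi,\tanh\}$ and $j_\chi(\kappa)=\mathbf E\,\ell(A\chi(\kappa s))$. Then $j_\chi$ has exactly one critical point $\kappa_\chi$ in $[0,\infty)$. It is positive and is the unique minimizer of $j_\chi$. Under (5), $\delta_{\kappa_\chi}$ minimizes $\mathbf E\,\ell\big(A\int\chi(\kappa s)\,d\mu\big)$ over all laws $\mu$ on $[-\infty,\infty]$.*

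*Proof.* A minimizer exists by Lemma 1 with $m=d=1$. It is positive, because $j_\chi'(0)=-Ar\chi'(0)/2<0$ and $j_\chi(-\kappa)-j_\chi(\kappa)=A\,\mathbf E\chi(\kappa s)>0$ for $\kappa>0$.

Let $\kappa_0>0$ be any critical point. Let $R$ be the residual of $A\chi(\kappa_0s)$, and put $D_0(\kappa)=\int R(s)\chi(\kappa s)\,ds$. Then $D_0'(\kappa_0)=0$.

For both choices of $\chi$, the ratio $\chi'(\kappa s)/\chi'(\kappa_0s)$ is strictly decreasing in $s$ if $\kappa>\kappa_0$, and strictly increasing if $0\le\kappa<\kappa_0$. By (P.1), $D_0$ increases strictly on $[0,\kappa_0]$ and decreases strictly afterwards. Convexity and (8) give
$$\mathbf E\,\ell\Big(A\int\chi(\kappa s)\,d\mu\Big)\ge j_\chi(\kappa_0)+A\int\big(D_0(\kappa_0)-D_0\big)\,d\mu .$$
Taking point masses shows that $\kappa_0$ is the unique minimizer, so there is only one critical point.

Under (5), $D_0(\infty)=\int R>\Phi(r)-\sigma(A)\ge0$. So the odd function $D_0$ is negative on $[-\infty,0)$, and $\kappa_0$ is its global maximizer. The last display then proves the final claim. ∎

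**Proof of Theorem 2.** Let $I$ be a uniformly chosen unit, independent of $K$. Let $\mu_W$ be the law of its slope (3). Then $\mathbf E[F_W\mid s]=G_{\mu_W}(s)$, and Jensen's inequality gives
$$f(W)\ge\mathcal L(\mu_W)\ge f_* .$$
The construction in B.5, which does not use this theorem, shows that $f_*$ is the infimum. If $f(W_n)\to f_*$, compactness and Lemma 2 imply $\mu_{W_n}\to\mu_*$.

A unit of length $g$ and angle $\omega$ has slope
$$\kappa=\frac{\cos\omega}{\sqrt{K^2/g^2+\sin^2\omega}} .$$
For each $K>0$, this is a continuous map from $[0,\infty]\times[0,\pi]$ to $[-\infty,\infty]$. Under any subsequential limit of the laws of $(g,\omega)$, the slope therefore has law $\mu_*$.

For fixed $g<\infty$ and $\omega$, the slope is either zero or has no atoms. It thus lies in the support of $\mu_*$ with probability zero. Hence $g=\infty$ almost surely in the limit, and $\cot\omega\sim\mu_*$. The statement under (5) is Lemma 3 with $\chi=\psi$. ∎

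**Proof of Proposition 1.** By Lemma 3, a best aligned network has all $a_i=a:=\kappa_{\tanh}$. Its residual satisfies $\int R(s)\,s\tanh'(as)\,ds=0$. Set $b_1=-b_2$ to a vector of length $\beta$. By (8) and $\tanh''=-2\tanh\cdot\tanh'$, the loss changes by
$$\frac{2A\beta^2}{m}\int R(s)\;s\tanh'(as)\;\frac{\tanh(as)}{s}\,ds+o(\beta^2).$$
The last factor in the integral is strictly decreasing, so the integral is negative by (P.1). ∎

### B.4 Lower bound (Theorem 3, part 1)

For $|F|\le A$, Taylor's formula reads
$$\ell(F)-\ell(G_*)=\ell'(G_*)(F-G_*)+\tfrac12\lambda_F\,(F-G_*)^2,\tag{9}$$
where $\ell''(A)\le\lambda_F\le\frac14$ and $|\lambda_F-\ell''(G_*)|\le|F-G_*|$. For a network $F=F_W$, and with $D$ and $M$ as in B.2, taking expectations gives
$$\varepsilon:=f(W)-f_*=A\int(M-D)\,d\mu_W+\tfrac12\mathbf E[\lambda_F(F-G_*)^2].\tag{10}$$
Both terms are nonnegative. In particular $\|F-G_*\|_{L^2}^2\le C\varepsilon$.

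Let $P$ be an orthogonal projection of rank $k\ge1$ in the noise space. Integrate by parts twice in $\xi$, and apply (3), differentiated twice in its argument $as$. This yields
$$\mathbf E\big[(F-G_*)(\|P\xi\|^2-k)\,\big|\,s\big]=-A\,\mathbf E_{I,K}\Big[\frac{\|Pb_I\|^2}{K^2+\|b_I\|^2}\;\kappa s\,\psi'(\kappa s)\Big].\tag{11}$$

Now take a sequence of networks with $\varepsilon\to0$, and let $P$ project onto the span of the $b_i$. By Theorem 2, $\|b_I\|\to\infty$ in probability, so $k\ge1$ eventually. The right side of (11) converges boundedly to $-sG_*'(s)$. Put
$$T=\ell''(G_*(s))\,sG_*'(s)\,\frac{\|P\xi\|^2-k}{\sqrt{2k}} .$$
Then $\sqrt{2k}\,\mathbf E[(F-G_*)T]\to-4\gamma$.

The fourth moment of $T$ is bounded uniformly in $k$, and $\lambda_F\to\ell''(G_*)$ in $L^2$. Hence $\mathbf E[T^2/\lambda_F]\to4\gamma$. The Cauchy–Schwarz inequality and (10) give
$$\frac{16\gamma^2+o(1)}{2k}\le\mathbf E[\lambda_F(F-G_*)^2]\;\mathbf E[T^2/\lambda_F]\le2\varepsilon\,(4\gamma+o(1)).$$
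Thus $\liminf k\varepsilon\ge\gamma$. If the uniform bound $c/(k+1)$ failed, some sequence would have $(k+1)\varepsilon\to0$, contradicting this limit. ∎

**Approximate rank.** We also prove the claim made after Theorem 3. Let $\varepsilon\to0$, and let $P$ be any projections whose ranks satisfy $k\varepsilon\to0$. For global minimizers this covers $k=o(\min(m,d))$, by (12) below.

The left side of (11) has $L^2$ norm at most $C\sqrt{k\varepsilon}\to0$. Along a subsequence, the right side converges to $-A\sum_j\pi_j\kappa_js\,\psi'(\kappa_js)$. Here $\kappa_j$ runs over the support of $\mu_*$, and $\pi_j$ is the limiting contribution of the units near the $j$-th cone to the average of $\|Pb_i\|^2/\|b_i\|^2$. Linear independence forces every $\pi_j$ to vanish.

### B.5 Upper bound (Theorem 3, parts 2 and 3)

We sample the units at random, as in Barron (1993). It suffices to work in dimension $k+1$. Draw independent pairs $(\kappa_i,v_i)$ from the product of $\mu_*$ and the uniform law on the unit sphere of $\mathbb R^k$. Put
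$$F=\frac Am\sum_{i=1}^m\operatorname{sign}(\kappa_is+v_i^\top\xi).$$
Each realization is a limit of tanh networks. Hence $\min f\le\mathbf E\,\ell(F)$, where expectations and $L^2$ norms now include the draw.

Expand $A\int\operatorname{sign}(\kappa s+t)\,d\mu_*(\kappa)=\sum_nc_n(s)h_n(t)$. Then
$$\sum_n c_n^2\le A^2,\qquad c_0=G_*,\qquad c_2=-sG_*'/\sqrt2 .$$
The mean of $F$ over the draw is $\sum_nc_n(s)\,\mathbf E_vh_n(v^\top\xi)$. By (P.3) its terms are orthogonal, with conditional squared norms $c_n^2\,\mathbf E(v^\top v')^n$. This moment vanishes for odd $n$ and is at most $3/k^2$ for $n\ge4$. The variance of $F$ over the draw is at most $A^2/m$. Therefore $F-G_*=Q+N$, where
$$Q=-sG_*'(s)\,\frac{\|\xi\|^2-k}{2k},\qquad \|N\|_{L^2}^2\le\frac{3A^2}{k^2}+\frac{A^2}{m}.$$
We have $\mathbf E[\ell''(G_*)Q^2]=2\gamma/k$ and $\|Q\|_{L^4}^2\le C/k$. Consequently
$$\mathbf E[\lambda_FQ^2]\le\frac{2\gamma}k+\|F-G_*\|_{L^2}\|Q\|_{L^4}^2\le\frac{2\gamma}{k}\Big(1+\frac C{\sqrt k}+\frac C{\sqrt m}\Big).$$
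Since $\mathbf E[F\mid s]=G_*$, the linear term of (9) has mean zero. The triangle inequality gives
$$\sqrt{2(\mathbf E\,\ell(F)-f_*)}\le\sqrt{\mathbf E[\lambda_FQ^2]}+\|N\|_{L^2}.$$
Together with Lemma 1, this proves part 2.

Taking $k=d-1$ yields
$$\min f-f_*\le C/\min(m,d).\tag{12}$$
By part 1, the noise rank $k$ of a global minimizer satisfies $k+1\ge c\min(m,d)$. The zero matrix is not a minimizer, so the rank is at least $\max(k,1)\ge(k+1)/2$.

If $d\to\infty$ and $m/d\to\infty$, part 2 gives $\min f-f_*\le(\gamma+o(1))/d$. Part 1 and $k\le d-1$ then give both remaining claims. ∎

## C CONVERGENCE ANALYSIS

### C.1 Proof sketch

In high dimension, the units start with almost no signal component and almost orthogonal noise components. On bounded time intervals they all follow one planar flow. We show that this flow escapes to infinite length at the angle $\operatorname{arccot}\kappa_*$. Since the true loss never increases, a comparison at one large time controls all later times.

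### C.2 The planar flow

In this subsection $b$ is a scalar. With $\tau=\sqrt{K^2+b^2}$, let
$$V(x,b)=\mathbf E\tanh(x+bZ)=\mathbf E_K\psi(x/\tau),\qquad G(s)=AV(as,b),\qquad J(a,b)=\mathbf E\,\ell(G(s)).$$
Put $R=R_G$. From $V_b=bV_{xx}$ and (8),
$$J_a=-A\int R(s)\,sV_x(as,b)\,ds,\qquad J_b=-bY,\qquad Y:=A\int R(s)\,V_{xx}(as,b)\,ds .$$

**Lemma 4.** *Let $a>0$ and $b\ge0$.*

1. *If $J_a\ge0$, then $Y>0$.*
2. *There is $L$ such that $J_a>0$ whenever $a\ge L\sqrt{1+b^2}$.*

*Proof.* For $x>0$ we have $V_{xx}=-xV_x\Lambda(x)$. Here $\Lambda(x)$ is the mean of $\tau^{-2}$ under the law of $K$ reweighted by $\tau^{-1}e^{-x^2/(2\tau^2)}$. Its derivative in $x^2/2$ is minus a positive variance, so $\Lambda$ is strictly decreasing. Since $G$ is concave on $[0,\infty)$, (P.1) gives the first claim.

For the second, put $\bar\tau=\tau/\sqrt{1+b^2}\le1+K$. Substituting $s=\tau t/a$ gives
$$\frac{a^2J_a}{\sqrt{1+b^2}}=-A\,\mathbf E_K\Big[\bar\tau\int R(\tau t/a)\,t\psi'(t)\,dt\Big].$$
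If the claim fails, then $J_a\le0$ along a sequence with $a/\sqrt{1+b^2}\to\infty$ and with $b$ convergent in $[0,\infty]$. For fixed $K$ and $t$, the variable $\bar\tau$ has a positive limit and $\tau t/a\to0$. Moreover $G(\tau t/a)=A\,\mathbf E'\psi(\bar\tau t/\bar\tau')$ has a positive limit, where $\bar\tau'$ is an independent copy of $\bar\tau$. So $R(\tau t/a)$ has a negative limit. By dominated convergence the displayed expression has a positive limit, a contradiction. ∎

To treat the three flows together, write
$$(a,b)=g\,n(\omega)\,(\cos\omega,\sin\omega),\qquad n(\omega)=(1+\rho^2\cos^2\omega)^{-1/2}.$$
The planar flow is
$$\dot g=-\partial_gJ,\qquad\dot\omega=-\eta\,\partial_\omega J,\qquad g(0)=1,\quad\omega(0)=\pi/2,\tag{13}$$
where $(\rho,\eta)$ equals $(0,g^{-2})$ for GD, $(r,1)$ for BN, and $(0,1)$ for WN. Since $\partial_\omega a=-n^2b$ and $\partial_\omega b=n^2(1+\rho^2)a$,
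$$\dot\omega=\eta\,n^2\,b\,\big(J_a+(1+\rho^2)\,aY\big).\tag{14}$$
Also $|g\,\partial_gJ|\le A\sup_t|t\tanh't|\le A$. So $g(t)^2\le1+2At$, and $\int\eta\,dt=\infty$ in all three cases.

**Lemma 5.** *Along (13), $g\to\infty$, $\cot\omega\to\kappa_\psi$ and $J\to j(\kappa_\psi)$.*

*Proof.* Initially $J=\log2$ and $J_a<0$, so $J<\log2$ for $t>0$. Jensen's inequality gives $J\ge\log2$ whenever $a\le0$. Hence $a>0$ for $t>0$. As the line $\omega=0$ is invariant, we get $g>0$ and $0<\omega<\pi/2$.

As in B.3, $J$ extends continuously to $[0,\infty]\times[0,\pi/2]$, with value $j(\cot\omega)$ at $g=\infty$. The limit set $\Omega$ of the trajectory in this rectangle is compact and connected. On it, $J$ equals a constant below $\log2$.

A point of $\Omega$ with $g<\infty$ has $a>0$, and it is critical by LaSalle's principle. By Lemma 4 it has $Y>0$, hence $b=0$, and it has $a<L$. These points form a bounded set. By connectedness, either all of $\Omega$ is of this kind or $g\to\infty$. In the first case $\omega\to0$, while (14) shows that $\omega>0$ is eventually increasing. This is impossible, so $g\to\infty$.

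By Lemma 3, $j$ is constant on no interval, so $\omega$ has a limit $\omega_\infty$. If $\omega_\infty=0$, then $a/\sqrt{1+b^2}\to\infty$. Lemma 4 and (14) then give the same contradiction. Thus $\omega_\infty>0$.

The slope is $\kappa=\cos\omega/\sqrt{K^2/(gn)^2+\sin^2\omega}$. Near $\omega_\infty$, its $\omega$-derivative is bounded uniformly in $K$ and $g$, and tends to that of $\cot\omega$ as $g\to\infty$. Hence
$$\partial_\omega J\to-j'(\cot\omega_\infty)/\sin^2\omega_\infty .$$
Since $\omega$ converges and $\int\eta\,dt=\infty$, this limit is zero. Lemma 3 gives $\cot\omega_\infty=\kappa_\psi$. ∎

### C.3 Finite networks (Theorem 4, part 1)

Under (5), $j(\kappa_\psi)=f_*$. Fix $T$ such that the planar flow has $J\le f_*+\varepsilon/2$ at time $T$. Constants $C_T$ may depend on $r$, $A$ and $T$, but not on $m$ or $d$.

Write $w=\Pi(\vartheta)$ for the parametrization. The true flow is $\dot\vartheta_i=X(\vartheta_i,F_W)$, where
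$$X(\vartheta,F)=-A\,\Pi'(\vartheta)^\top\,\mathbf E\big[\ell'(F)\tanh'(\Pi(\vartheta)^\top z)\,z\big].$$
For BN and WN, scale invariance preserves $\|v_i\|=1$, and $g_i^2\le1+2At$ as above. The same computation applies to $\|w_i\|^2$ for GD. In all three cases,
$$\|w_i(t)\|^2\le1+2At.\tag{15}$$
On the resulting parameter sets for $t\le T$, the maps $\Pi$ and $\Pi'$ are bounded and Lipschitz with constants $C_T$. Since $\mathbf E(e^\top z)^2\le(1+r^2)\|e\|^2$ for every vector $e$, the Cauchy–Schwarz inequality gives
$$\|X(\vartheta,F)-X(\vartheta',F')\|\le C_T\big(\|\vartheta-\vartheta'\|+\|F-F'\|_{L^2}\big).\tag{16}$$

Let $e_i$ be the direction of the noise part of $v_i(0)$. Define reference units $\hat\vartheta_i(t)$ with length parameter $g(t)$ and direction $(\cos\omega(t),\,e_i\sin\omega(t))$, taken from (13). Let $G_t$ be the function $G$ of the planar flow at time $t$.

The field $X(\cdot,G_t)$ is minus the gradient of $A\,\mathbf E[\ell'(G_t(s))V(as,\|b\|)]$, where $(a,b)=\Pi(\vartheta)$. This function depends only on the length parameter and the angle. Hence $\dot{\hat\vartheta}_i=X(\hat\vartheta_i,G_t)$ exactly.

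Given $s$, each reference unit has mean $G_t/A$. By (P.3), the covariance of units $i$ and $j$ is at most $|e_i^\top e_j|$. So
$$\|F_{\hat W(t)}-G_t\|_{L^2}\le A\delta,\qquad \delta^2=\frac1{m^2}\sum_{i,j}|e_i^\top e_j|,\qquad\mathbf E\delta^2\le\frac1m+\frac1{\sqrt{d-1}} .$$
Put $\Delta=\frac1m\sum_i\|\vartheta_i-\hat\vartheta_i\|$. Then $\mathbf E\Delta(0)\le C/\sqrt d$ and $\|F_W-G_t\|_{L^2}\le C_T\Delta+A\delta$. By (16) and Grönwall's inequality, $\Delta(T)\le C_T(\Delta(0)+\delta)$. As $\ell$ is 1-Lipschitz,
$$f(W(T))\le f_*+\varepsilon/2+C_T\,(\Delta(0)+\delta).$$
For large $m$ and $d$, Markov's inequality bounds the last term by $\varepsilon/2$ with probability at least $1-\varepsilon$. The loss is nonincreasing, so the bound holds for all $t\ge T$. ∎

### C.4 No uniform exponential rate (Theorem 4, part 2)

Under (5), $\kappa_*$ is the unique maximizer of $D$ on $[-\infty,\infty]$, by the proof of Lemma 3. By (P.1),
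$$D''(\kappa_*)=-\kappa_*\int R_{G_*}(s)\,s^3\psi'(\kappa_*s)\,ds<0 .$$
Hence $M-D(\kappa)\ge c\min\{1,(\kappa-\kappa_*)^2\}$.

Fix a unit, put $x=1/(1+\|b\|^2)$, and write $\kappa(K)$ for its slope (3). If $a\le0$, then $|\kappa-\kappa_*|\ge\kappa_*$. If $a>0$, the slope decreases in $K$, and $\kappa(1)/\kappa(2)=\sqrt{1+3x}\ge1+x$. So either $\kappa(2)\le\kappa_*(1-x/4)$ or $\kappa(1)\ge\kappa_*(1+x/2)$.

In every case, $|\kappa-\kappa_*|\ge\kappa_*x/4$ on one of the events $\{K\ge2\}$ and $\{K\le1\}$. Both have positive probability. By (10) and (15),
$$f(W(t))-f_*\ge\frac cm\sum_{i=1}^m\frac1{(1+\|w_i(t)\|^2)^2}\ge\frac{c}{(1+t)^2}.$$
Subtracting (12) completes the proof. ∎
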